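\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rev}{\mathit{Rev}}

\begin{document}

\title{A Note on the Revenue Added by a Small Independent Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces one buyer in two markets, each with finitely many outcomes. The buyer's values are independent and additive across the markets, which on their own yield revenues $R_1\geq R_2$. We ask how much the small market can add to the large one. Let $\alpha=R_1/R_2$, and let $W(\alpha)=\ln\alpha-\ln\ln\alpha+o(1)$ be Lambert's function. For two single items, Kupfer \cite{kupfer} bounded the addition by $(3+\ln\alpha)R_2$. We show that the largest possible addition lies between $W(\alpha)R_2$ and $(W(\alpha)+2)R_2$ for every $\alpha$, and we determine it up to $o(R_2)$ as $\alpha\to\infty$. For nonnegative values it is $(W(\alpha)+o(1))R_2$, which bundling two single items already attains. If values may be negative, as when they are net of production costs, it is $(W(\alpha)+1+o(1))R_2$.
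\end{abstract}

\section{Introduction}

We continue the study, begun by Hart and Nisan \cite{hn}, of a seller who has two independent things to sell to one additive buyer. Suppose that on their own they yield revenues $R_1\geq R_2$, and put $\alpha=R_1/R_2$. Hart and Nisan proved that the optimal joint revenue is at most $2(R_1+R_2)$, even for two groups of items with arbitrary correlation inside each group. For two single items the factor was lowered to $1+1/\sqrt e$ by Hart and Reny \cite{hr} and to $3/2$ by Giannakopoulos and Hahn \cite{gh}, who also found the tight factor for identical distributions.

When $\alpha$ is large, these factors leave an error of order $R_1$. Kupfer \cite{kupfer} showed that for two single items the joint revenue is in fact at most
\begin{equation}\label{eq:kupfer}
R_1+(3+\ln\alpha)R_2 .
\end{equation}
This still allows the small item to add far more than its own revenue. How much can it really add, and does the answer depend on what is being sold?

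We show that the logarithm should be replaced by the Lambert function, defined by $W(\alpha)e^{W(\alpha)}=\alpha$. We know of no earlier bound for general mechanisms that improves on \eqref{eq:kupfer} by more than a constant multiple of $R_2$. Our bounds also hold when each item is replaced by a whole market, which may contain many goods with correlated values, substitutes and complements. As $\alpha\to\infty$, all of this freedom raises the extremal revenue by only $o(R_2)$, provided that values are nonnegative. Allowing production costs in such markets raises it by $(1+o(1))R_2$.

The proofs reduce any two markets to two equal-revenue items, sold to a buyer who can under-report his values but cannot over-report them. The reduction starts from the dual flows of Cai, Devanur and Weinberg \cite{cdw} and Carroll \cite{carroll}. Turning these flows into Markov chains is Carroll's idea. He runs the chains of all markets on one exponential clock, and obtains a correlated prior under which separate selling is optimal. We give each chain its own clock and treat the clocks as the buyer's type. Relaxation to downward constraints is a familiar tool in screening; see Yang \cite{yang}. Our example for nonnegative values is the equal-revenue bundle studied in \cite{hn} and, with unequal scales, by Babaioff, Nisan and Rubinstein \cite{bnr}.

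\subsection*{Notations and Preliminaries}

\subsubsection*{Markets and mechanisms}
\begin{itemize}
\item A \emph{market} is a finite set $O$ of outcomes, containing a null outcome $\emptyset$, with a distribution $F$ of valuations $v\in\mathbb{R}^O$ satisfying $v(\emptyset)=0$. It is \emph{nonnegative} if $v\geq0$ almost surely. An \emph{item} is a nonnegative market with two outcomes.
\item Production costs are covered by subtracting the cost of an outcome from its value and from its price. Profit then becomes revenue, and values may become negative.
\item The market $F_1\times F_2$ has outcomes $(o_1,o_2)$, valued at $v_1(o_1)+v_2(o_2)$, where $v_1\sim F_1$ and $v_2\sim F_2$ are independent.
\item A \emph{mechanism} assigns to each valuation a lottery $\pi(v)$ over outcomes and a price $p(v)$. The utility $u(v)=v\cdot\pi(v)-p(v)$ must satisfy $u(v)\geq0$ (IR) and $u(v')\geq v'\cdot\pi(v)-p(v)$ (IC). Equivalently, the buyer chooses from a closed menu containing $(\emptyset,0)$.
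\end{itemize}

\subsubsection*{Revenue}
\begin{itemize}
\item $\Rev(F)$ is the supremum of $\E p(v)$ over all mechanisms.
\item $\Phi(R_1,R_2)$ is the supremum of $\Rev(F_1\times F_2)$ over all markets with $\Rev(F_i)\leq R_i$. We write $\Phi_+$ for this supremum over nonnegative markets and $\Phi_{\rm item}$ for the supremum over items.
\item $X\geq R_1$ and $Y\geq R_2$ are independent \emph{equal-revenue} values: $\Prob(X>x)=R_1/x$ and $\Prob(Y>y)=R_2/y$. As items they have revenues $R_1$ and $R_2$, since a posted price is optimal for one item \cite{myerson}.
\end{itemize}

\subsubsection*{Downward mechanisms}
A \emph{downward mechanism} consists of real functions $q_1\leq1$, $q_2\leq1$ and $s$ on $[R_1,\infty)\times[R_2,\infty)$, with $s$ bounded and almost everywhere continuous. Its utility $b=xq_1+yq_2-s$ must be nonnegative and satisfy
\begin{equation}\label{eq:down}
b(x',y')\geq x'q_1(x,y)+y'q_2(x,y)-s(x,y)\qquad\text{for }x'\geq x,\ y'\geq y .
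\end{equation}
We call it \emph{smooth} if $q_1,q_2,s$ are continuously differentiable and $x(1-q_1)$ and $y(1-q_2)$ are bounded. We call it \emph{positive} if $q_1,q_2\geq0$ and
\begin{equation}\label{eq:pos}
b(x',y')\geq x'q_1(x,y)-s(x,y)\qquad\text{for }x'\geq x\text{ and all }y,y' .
\end{equation}

\section{Results}

Throughout, $R_1\geq R_2>0$ and $\alpha=R_1/R_2$.

\begin{theorem}\label{thm:all}
For every $\alpha\geq1$,
\[
R_1+W(\alpha)R_2\ \leq\ \Phi_{\rm item}\ \leq\ \Phi_+\ \leq\ \Phi\ \leq\ R_1+(W(\alpha)+2)R_2 .
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
As $\alpha\to\infty$, both $\Phi_{\rm item}$ and $\Phi_+$ equal $R_1+(W(\alpha)+o(1))R_2$, whereas
\[
\Phi=R_1+(W(\alpha)+1+o(1))R_2 .
\]
\end{theorem}

Both theorems rest on the following exact description of $\Phi$. We do not evaluate it in closed form for fixed $\alpha$.

\begin{theorem}\label{thm:exact}
For all $R_1,R_2$, the value $\Phi(R_1,R_2)$ is the supremum of $\E s(X,Y)$ over all downward mechanisms.
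\end{theorem}

\subsection*{The reduction}

\begin{lemma}\label{lem:finite}
The values $\Phi$ and $\Phi_+$ are unchanged if the distributions must have finite support.
\end{lemma}
\begin{proof}
Deleting the options with negative prices from a menu does not lower its revenue, so we may take prices to be nonnegative. Replace $v_i$ by $0$ whenever $\|v_i\|_\infty>K$. This does not raise $\Rev(F_i)$. A joint menu still earns at least $\E[p;\ \|v_1\|_\infty,\|v_2\|_\infty\leq K]$, which tends to $\E p$ as $K\to\infty$. So bounded valuations suffice.

Next we use the standard discounting argument (see, e.g., \cite{mp}). Suppose that $\|v-v'\|_\infty\leq\varepsilon$, that $v$ chooses an option with list price $p$, and that $v'$ chooses one with list price $p'$ after all prices are multiplied by $1-\delta$. Adding the two optimality conditions gives $\delta(p-p')\leq2\varepsilon$. Hence rounding bounded valuations down to multiples of $\varepsilon$ changes each of $\Rev(F_1)$, $\Rev(F_2)$ and $\Rev(F_1\times F_2)$ by $o(1)$ as $\varepsilon\to0$. Multiplying all values by a common factor $1-o(1)$ restores $\Rev(F_i)\leq R_i$. Each step preserves nonnegativity.
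\end{proof}

\begin{lemma}\label{lem:chain}
Let $F$ have finite support and $\Rev(F)\leq R$. On this support there are a continuous-time Markov chain $(Z_t)_{t\geq0}$ and a function $V$ such that:
\begin{enumerate}
\item[(a)] $Z_\zeta\sim F$, where $\zeta$ is an independent exponential time of mean $1$;
\item[(b)] for every outcome $o$, the process $e^{-t}\big(V(Z_t)-Z_t(o)\big)$ is a nonnegative supermartingale;
\item[(c)] $\E V(Z_t)\leq Re^t$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(v)>0$ be the probability of $v$. In the linear program for $\Rev(F)$, take optimal multipliers $\mu(v)\geq0$ for IR and $\lambda(v',v)\geq0$ for the constraint that $v'$ does not report $v$. Define the Markov generator
\[
(Gh)(v)=\frac1{f(v)}\sum_{v'}\lambda(v',v)\big(h(v')-h(v)\big),
\]
and put $h_o(v)=v(o)$. Prices are free variables, so their coefficients in the Lagrangian vanish:
\[
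f(v)+\sum_{v'}\lambda(v',v)=\mu(v)+\sum_{v'}\lambda(v,v').
\]
Thus $\mu=f(I-G)$, and $\mu$ is a probability vector. By the same identity, the probability of giving $o$ to $v$ has coefficient $f(v)\,((I-G)h_o)(v)$. Strong duality therefore gives
\[
\Rev(F)=f\cdot\rho,\qquad\text{where }\rho=\max_o\,(I-G)h_o .
\]

Let $Z$ have generator $G$ and initial law $\mu$, and let $V=(I-G)^{-1}\rho$. Since $(I-G)^{-1}=\int_0^\infty e^{-t}e^{tG}\,dt$, the identity $f=\mu(I-G)^{-1}$ is (a). This matrix is nonnegative and $(I-G)(V-h_o)\geq0$, so $V-h_o\geq0$ and (b) holds. Taking $o=\emptyset$ in (b) gives $e^{-t}\E V(Z_t)\leq\mu\cdot V=f\cdot\rho\leq R$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $F_1,F_2$ have finite support and $\Rev(F_i)\leq R_i$. The revenue of any mechanism for $F_1\times F_2$ equals $\E s(X,Y)$ for some smooth downward mechanism. If both markets are nonnegative, this downward mechanism is positive.
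\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:chain} to each market, with independent chains and functions $V_1,V_2$. Let $A_x$ be the state of the first chain at time $\ln(x/R_1)$, and $B_y$ the state of the second at time $\ln(y/R_2)$. Let $\pi_1,\pi_2,p$ be the marginal lotteries and the price assigned to the random report $(A_x,B_y)$. Define $s,q_1,q_2$ at $(x,y)$ by
\[
s=\E p,\qquad x(1-q_1)=\E[V_1(A_x)-A_x\cdot\pi_1],\qquad y(1-q_2)=\E[V_2(B_y)-B_y\cdot\pi_2].
\]
The right-hand sides are bounded and smooth because the chains are finite, and $q_i\leq1$ by (b). The times $\ln(X/R_1)$ and $\ln(Y/R_2)$ are independent and exponential, so by (a), $\E s(X,Y)$ is the original revenue. Also,
\[
x+y-b(x,y)=\E[V_1(A_x)+V_2(B_y)-u(A_x,B_y)],
\]
so $b\geq0$ by (c) and IR.

The type $(A_{x'},B_{y'})$ may report $(A_x,B_y)$. Hence, for all $x',y'$,
\begin{equation}\label{eq:mimic}
x'+y'-b(x',y')\leq\E[V_1(A_{x'})-A_{x'}\cdot\pi_1]+\E[V_2(B_{y'})-B_{y'}\cdot\pi_2]+s(x,y).
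\end{equation}
If $x'\geq x$, condition on $(A_x,B_y)$ and apply (b): the first expectation is at most $x'(1-q_1(x,y))$. If $y'\geq y$, the second is likewise at most $y'(1-q_2(x,y))$. This proves \eqref{eq:down}.

For nonnegative markets, (c) gives $q_i\geq0$. It also bounds the second expectation in \eqref{eq:mimic} by $y'$, for every $y'$. This proves \eqref{eq:pos}.
\end{proof}

\begin{lemma}\label{lem:realize}
Every downward mechanism satisfies $\E s(X,Y)\leq\Phi(R_1,R_2)$.
\end{lemma}
\begin{proof}
Round $X$ down to the grid $x_i=R_1(1+\delta)^i$, $0\leq i\leq n$, and $Y$ to the analogous grid $y_j$. The first market has one type $v_i$ for each $x_i$, so the types $i,\dots,n$ have total probability $R_1/x_i$. Its non-null outcomes are the pairs $(k,q)$, where $0\leq k\leq n$ and $q$ is a value of $q_1$ on the grid. For a large constant $K$, set
\[
v_i(k,q)=qx_i\quad\text{if }i\geq k,\qquad v_i(k,q)=-K\quad\text{if }i<k .
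\]
For every outcome $o$, the ratio $v_i(o)/x_i$ is then nondecreasing in $i$ and at most $1$. Any mechanism for this market has $u(v_0)\geq0$ and $u(v_{i+1})-u(v_i)\geq(v_{i+1}-v_i)\cdot\pi(v_i)$. Summation by parts bounds its revenue by
\[
R_1\sum_{i<n}\Big(\frac{v_i}{x_i}-\frac{v_{i+1}}{x_{i+1}}\Big)\cdot\pi(v_i)+R_1\frac{v_n}{x_n}\cdot\pi(v_n)\leq R_1 .
\]

Build the second market in the same way. Give the type $(i,j)$ the outcomes $(i,q_1(x_i,y_j))$ and $(j,q_2(x_i,y_j))$ at the price $s(x_i,y_j)$. This is IR. Under-reporting does not help, by \eqref{eq:down}, and over-reporting either coordinate gives negative utility when $K$ is large. As $\delta\to0$ and $(1+\delta)^n\to\infty$, the revenue tends to $\E s(X,Y)$ by bounded convergence.
\end{proof}

Lemmas~\ref{lem:finite}, \ref{lem:reduce} and \ref{lem:realize} prove Theorem~\ref{thm:exact}. They also show that an upper bound on $\Phi$ need only be proved for smooth downward mechanisms, and an upper bound on $\Phi_+$ only for smooth positive ones.

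\subsection*{Bounds for every $\alpha$}

By scaling, assume from here on that $R_2=1$ and $R_1=\alpha$. Put
\[
L=W(\alpha),\qquad T=e^L=\alpha/L .
\]
We use the coordinates $\xi=x-\alpha$ and $\eta=y-1$. Inside expectations they denote $X-\alpha$ and $Y-1$, so $\Prob(\xi>t)=\alpha/(\alpha+t)$ and $\Prob(\eta>t)=1/(1+t)$. Let
\[
M(t)=\E[\eta;\ \eta\leq t]=\ln(1+t)-\frac t{1+t}.
\]
For a smooth downward mechanism define
\[
Q_1(\xi,\eta)=\int_0^\xi q_1(t,\eta)\,dt,\qquad Q_2(\xi,\eta)=\int_0^\eta q_2(\xi,t)\,dt,\qquad \sigma=b-Q_1,\qquad N=Q_2-\sigma .
\]
Thus $\sigma$ is the buyer's utility beyond the rent that the large item alone would give him.

\begin{lemma}\label{lem:basic}
Every smooth downward mechanism satisfies:
\begin{enumerate}
\item[(a)] $\E s=\alpha+1+\E N$;
\item[(b)] $\sigma$ is nonnegative and nondecreasing in $\xi$, and $N\leq\min\{\xi,\eta\}$;
\item[(c)] for $0<\eta\leq t$,
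\[
\frac{Q_2(\xi,\eta)}{\eta}\leq\frac{b(\xi,t)-b(\xi,0)}t\leq\frac{\xi+\sigma(\xi,t)}t .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $s=(x+y-b)-x(1-q_1)-y(1-q_2)$, where all three terms are bounded. For an equal-revenue value, $x$ times the density equals the tail probability. So Tonelli's theorem gives $\E[X(1-q_1)]=\E[\xi-Q_1]$ and $\E[Y(1-q_2)]=\E[\eta-Q_2]$. Substituting these gives (a).

(b) By \eqref{eq:down}, $\partial_\xi b\geq q_1$ and $\partial_\eta b\geq q_2$. Together with $b\geq0$, this gives the claims on $\sigma$, and also $b\geq Q_2$. Hence $N=Q_1+Q_2-b\leq\min\{Q_1,Q_2\}\leq\min\{\xi,\eta\}$.

(c) Fix $\xi$ and let $\Delta=b(\xi,t)-b(\xi,0)$. By \eqref{eq:down},
\[
(t-\eta)q_2(\xi,\eta)\leq b(\xi,t)-b(\xi,\eta)\leq\Delta-Q_2(\xi,\eta).
\]
So $(\Delta-Q_2)/(t-\eta)$ is nondecreasing in $\eta\in[0,t)$. It starts at $\Delta/t$, which gives the first inequality. The second follows from $b(\xi,0)\geq0$ and $Q_1\leq\xi$.
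\end{proof}

Parts (a) and (b) already give $\Phi\leq\alpha+1+\E\min\{\xi,\eta\}=\alpha+1+\frac{\alpha\ln\alpha}{\alpha-1}$. This parallels the bound $R_1+R_2+\E\min\{X,Y\}$ of \cite{kupfer}, and at $\alpha=1$ it gives the factor $3/2$ that \cite{gh} prove for items. The gain for large $\alpha$ comes from (c), which says that serving low values of $\eta$ forces a rent at high values.

\begin{lemma}\label{lem:upper}
Every smooth downward mechanism satisfies $\E N\leq L+1$.
\end{lemma}
\begin{proof}
Define the increasing function $\tau$ by $M(\tau(\xi))=L(1+\xi/\alpha)$, and fix $S>0$. By Lemma~\ref{lem:basic},
\[
N\leq\begin{cases}
\eta\,\dfrac{\xi+\sigma(\xi,\tau(\xi))}{\tau(\xi)}-\sigma(\xi,\eta)&\text{if }\xi\leq S,\ \eta\leq\tau(\xi),\\[2mm]
\xi&\text{if }\xi\leq S,\ \eta>\tau(\xi),\\
\eta-\sigma(\xi,\eta)&\text{if }\xi>S,\ \eta\leq\tau(S),\\
\min\{\xi,\eta\}&\text{if }\xi>S,\ \eta>\tau(S).
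\end{cases}
\]
The term containing $+\sigma$ has expectation
\[
J=\int_0^S\frac{\alpha}{(\alpha+a)^2}\,\frac{M(\tau(a))}{\tau(a)}\,\sigma(a,\tau(a))\,da=\int_0^S\frac{L\,\sigma(a,\tau(a))}{(\alpha+a)\tau(a)}\,da .
\]
For $a\leq S$, the half-line $\{(\xi,\tau(a)):\xi\geq a\}$ lies in the first and third regions, and on it $\sigma\geq\sigma(a,\tau(a))$. So the subtracted terms have expectation at least
\[
\int_0^S\frac{\alpha}{\alpha+a}\,\sigma(a,\tau(a))\,\frac{\tau'(a)}{(1+\tau(a))^2}\,da .
\]
This also equals $J$, since differentiating the definition of $\tau$ gives $\tau\tau'/(1+\tau)^2=L/\alpha$. We may therefore drop all terms containing $\sigma$.

The third region then contributes $\Prob(\xi>S)M(\tau(S))=L$. The contribution of the fourth vanishes as $S\to\infty$, because $\min\{\xi,\eta\}$ is integrable. For the first two, note that $M(\tau)/\tau+1/(1+\tau)=\ln(1+\tau)/\tau$. Thus
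\[
\E N\leq L+\E\Big[\xi\,\frac{\ln(1+\tau(\xi))}{\tau(\xi)}\Big].
\]
Put $z=\xi/\alpha$, which has density $(1+z)^{-2}$. The function $\ell/(e^\ell-1)$ is decreasing and $\ln(1+\tau)\geq M(\tau)=L(1+z)$, so
\[
\frac{\ln(1+\tau)}\tau\leq\frac{L(1+z)}{e^{L(1+z)}-1}\leq\frac{L(1+z)e^{-Lz}}{e^L-1}.
\]
By Jensen's inequality for the concave function $z/(1+z)$,
\[
\E N-L\leq\frac\alpha{e^L-1}\int_0^\infty\frac z{1+z}\,Le^{-Lz}\,dz\leq\frac{\alpha}{(e^L-1)(L+1)}\leq\frac\alpha{Le^L}=1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bundle}
Selling the items $X$ and $Y$ as a bundle at the price $\alpha+T$ earns at least $\alpha+L$.
\end{lemma}
\begin{proof}
A price $p\geq\alpha+1$ earns
\[
p\Big(\frac\alpha{p-1}+\int_\alpha^{p-1}\frac{\alpha\,dx}{x^2(p-x)}\Big)=\alpha+1+\frac\alpha p\ln\frac{(p-\alpha)(p-1)}\alpha .
\]
At $p=\alpha+T$ this is at least $\alpha+1+L^2/(L+1)\geq\alpha+L$.
\end{proof}

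Lemmas~\ref{lem:basic}(a), \ref{lem:upper} and \ref{lem:bundle} prove Theorem~\ref{thm:all}.

\subsection*{The sharp constants}

\begin{lemma}\label{lem:asym}
As $\alpha\to\infty$, smooth downward mechanisms satisfy $\E N\leq L+o(1)$, and smooth positive ones satisfy $\E N\leq L-1+o(1)$. The error terms do not depend on the mechanism.
\end{lemma}
\begin{proof}
Take $\tau_0=T$ for the first claim and $\tau_0=T/e$ for the second. In both cases we must show that $\E N\leq\ln\tau_0+o(1)$. Set
\[
r=T/L,\qquad S=3T\ln L,\qquad \tau(a)=\tau_0e^{a/T},\qquad U=\tau(S)=\tau_0L^3,
\]
and note that $d\tau/\tau=da/T$. Define
\[
c(\xi)=\sup_{0<\eta\leq r}\frac{Q_2(\xi,\eta)}\eta\leq1,\qquad C=\frac1T\int_0^Sc(a)\,da,\qquad D=\int_r^U\frac{\sigma(S,\eta)}{\eta^2}\,d\eta .
\]

\emph{Step 1: it suffices to prove $C\leq D+1+o(1)$.} By Lemma~\ref{lem:basic}(b), the region $\eta>U$ contributes at most $\int_U^\infty\alpha\ln(1+\eta/\alpha)\,\eta^{-2}d\eta$ to $\E N$. This is $o(1)$, since $U/\alpha\to\infty$. Using $Q_2\leq c(\xi)\eta$ for $\eta\leq r$ and $Q_2\leq\eta$ otherwise, we get
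\begin{equation}\label{eq:split}
\E N\leq M(U)-M(r)\,\E[1-c(\xi)]-\E[\sigma;\ \eta\leq U]+o(1).
\end{equation}
We have $M(r)\geq L-\ln L-1$ and $S/\alpha=3\ln L/L$. So for some $\delta=O(\ln L/L)$, the product of $M(r)$ and the density of $\xi$ is at least $(1-\delta)/T$ on $[0,S]$. Keeping only $\xi>S$ in the last expectation bounds it below by $(1-\delta)D$. Hence
\[
\E N\leq\ln U-1-(1-\delta)\big(S/T-C+D\big)+o(1).
\]
Since $\ln U=\ln\tau_0+S/T$ and $\delta S/T\to0$, the step follows.

\emph{Step 2: the first claim.} Lemma~\ref{lem:basic} gives $c(a)\leq\big(a+\sigma(S,\tau(a))\big)/\tau(a)$ for $a\leq S$. Integrating against $da/T$, with $\tau_0=T$, gives $C\leq\int_0^\infty ze^{-z}dz+D=1+D$.

\emph{Step 3: a reference line for the second claim.} From now on the mechanism is positive and $\tau(a)=Te^{a/T-1}\geq a$. For large $\alpha$ we have $\Prob(\xi>2S,\ \eta\leq1)\geq1/4$ and $M(U)\leq2L$. If $\sigma(2S,\eta)>8L$ for all $\eta\leq1$, then \eqref{eq:split} gives $\E N\leq o(1)$ and we are done. Otherwise fix $\eta_1\leq1$ with $\sigma(2S,\eta_1)\leq8L$, and put $g(a)=Q_1(a,\eta_1)$. Then $g(0)=0$, $0\leq g'\leq1$, and for $a\leq2S$,
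\begin{equation}\label{eq:ref}
b(a,\eta_1)\leq g(a)+8L,\qquad b(a,0)\geq b(a,\eta_1)-2\geq g(a)-2 .
\end{equation}
The second part is \eqref{eq:pos} with $x'=x$.

\emph{Step 4: slanted segments.} Fix $a\in(0,S]$, write $\tau=\tau(a)$, and set
\[
k=\frac a{\tau-r},\qquad a^*=k(1+\tau)=a+k(1+r),\qquad h=g(a^*)+8L .
\]
For large $\alpha$ we have $k\leq2$ and $a^*\leq2S$. Consider the segment $\xi=k(\tau-\eta)$, $r\leq\eta\leq\tau$, which runs from $(a,r)$ to $(0,\tau)$. Let $\beta(\eta)$ be the value of $b$ along it. On the segment $a^*-\xi=ky$, where $y=1+\eta$. So \eqref{eq:ref} and \eqref{eq:pos} give
\[
h\geq b(a^*,\eta_1)\geq\beta+y(kq_1-q_2).
\]
Writing $\sigma_\xi=\partial_\xi\sigma\geq0$, we obtain
\[
\beta'=\partial_\eta b-k\,\partial_\xi b\geq q_2-kq_1-k\sigma_\xi\geq\frac{\beta-h}y-k\sigma_\xi .
\]
Therefore $(\beta-h)/y$ has derivative at least $-k\sigma_\xi/y$, and
\[
\frac{b(a,r)-h}{1+r}\leq\frac{\sigma(0,\tau)-h}{1+\tau}+k\int_r^\tau\sigma_\xi\big(k(\tau-\eta),\eta\big)\frac{d\eta}\eta .
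\]
By Lemma~\ref{lem:basic}(c) and \eqref{eq:ref}, $b(a,r)\geq g(a)-2+rc(a)$. Since $h\geq g(a)$ and $g(a)\leq a\leq\tau$, it follows that
\begin{equation}\label{eq:segment}
c(a)\leq\Big[\frac{g(a^*)-g(a)}{1+r}-\frac{g(a)}\tau\Big]+\Big[\frac{\sigma(0,\tau)}\tau+k\int_r^\tau\sigma_\xi\big(k(\tau-\eta),\eta\big)\frac{d\eta}\eta\Big]+O\Big(\frac Lr\Big).
\end{equation}

\emph{Step 5: integration.} We integrate \eqref{eq:segment} against $da/T$ over $[0,S]$. The error term contributes $o(1)$.

In the first bracket,
\[
\frac{g(a^*)-g(a)}{1+r}=k(a)\int_0^1g'\big(a+\theta(1+r)k(a)\big)\,d\theta .
\]
Here $k(a)=a/\tau(a)+O(1/L)$ and $k'(a)=O(1/T)$. So the substitution $a\mapsto a+\theta(1+r)k(a)$ moves points by $O(r)$, has derivative $1+O(1/L)$, and changes $k$ by $O(1/L)$. This term thus integrates to $\frac1T\int_0^Sg'(a)\frac a{\tau(a)}da+O(\ln L/L)$. Also $\frac1T\int_0^S\frac g\tau\,da=\int_0^S\frac{g'}\tau\,da-\frac{g(S)}U$, and $g(S)/U\leq S/U=o(1)$. Since $0\leq g'\leq1$, the first bracket contributes
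\[
\int_0^Sg'(a)\,\frac{a/T-1}{\tau(a)}\,da+o(1)\leq\int_1^\infty(z-1)e^{1-z}\,dz+o(1)=1+o(1).
\]

In the second bracket, the first term contributes at most $\int_r^U\sigma(0,\eta)\,\eta^{-2}d\eta$. For the other term, fix $\eta\in[r,U]$ and let $a\leq S$ range over the interval where $\tau(a)\geq\eta$. The point $\xi=a(\tau-\eta)/(\tau-r)$ lies in $[0,S]$, and differentiation gives
\[
\frac{\partial\xi}{\partial a}-\frac{k\eta}T=\frac{\tau-\eta}{\tau-r}\Big(1-\frac{kr}T\Big)\geq0 .
\]
So $\xi$ increases with $a$, and $k\,da/T\leq d\xi/\eta$. This term therefore contributes at most $\int_r^U\eta^{-2}\int_0^S\sigma_\xi\,d\xi\,d\eta$. The two bounds add up to $D$. Hence $C\leq D+1+o(1)$.
\end{proof}

It remains to show that negative values really do add another $R_2$. In the mechanism below, the report on the small item sets the probability of a discount on the large one.

\begin{lemma}\label{lem:lower}
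As $\alpha\to\infty$, there are downward mechanisms with $\E s\geq\alpha+L+1-o(1)$.
\end{lemma}
\begin{proof}
Fix $n\geq2$, and let $H=n^2$ and $\theta=1-1/n$. Use the coordinates $a=\xi/T$ and $z=\eta/T$. Define a nondecreasing function $\gamma$, and a convex function $\varphi$ with $\varphi(0)=0$, by
\[
\big(\gamma(z),\varphi'(z)\big)=\begin{cases}
(\theta z,\ 0)&\text{if }z<1,\\
(\theta+(\ln z)/H,\ 1-1/z)&\text{if }1\leq z<e^n,\\
(1,\ 1)&\text{if }z\geq e^n .
\end{cases}
\]
With $c(a)=1-e^{-\theta a}$, let
\[
b=T\big[\gamma(z)\min\{a,H\}+(a-H)^++\varphi(z)\big],
\]
\[
(q_1,q_2)=\begin{cases}
(1,\ 1)&\text{if }a\geq H,\\
(\gamma(z),\ \varphi'(z))&\text{if }a<H,\ z\geq1,\\
(\gamma(z),\ (c(a)-Hz)^+)&\text{if }a<H,\ z<1 .
\end{cases}
\]
Then $b\geq0$, and $s=xq_1+yq_2-b$ is bounded and almost everywhere continuous.

\emph{Incentives.} The function $b$ is convex in $\xi$ with subgradient $q_1$, and $q_1$ is nondecreasing in $\eta$. So it suffices to check \eqref{eq:down} for $x'=x$, that is,
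\[
\big(b(a,z')-b(a,z)\big)/T\geq q_2(a,z)(z'-z)\qquad\text{for }z'\geq z .
\]
For $a\geq H$ this holds because $H\gamma'+\varphi'\geq1$. For $a<H$ and $z\geq1$ it holds because $\varphi$ is convex and $\gamma$ is nondecreasing. Now let $a<H$ and $z<1$. If $z'\leq1$, the left side is $\theta a(z'-z)$, and $\theta a\geq c(a)$. If $z'>1$, then
\[
b(a,z')/T\geq\theta a+z'-1-\ln z'\geq c(a)z',
\]
by $\ln w\leq w-1$ at $w=z'e^{-\theta a}$. The left side is then at least $c(a)z'-Hz\geq(c(a)-Hz)z'$. It is also nonnegative, which completes the check.

\emph{Revenue.} The quantity $xq_1-b+T\varphi(z)$ equals $\alpha\gamma(z)$ if $a<H$, and $\alpha+TH(1-\gamma(z))$ otherwise. Since $\Prob(a\geq H)=\alpha/(\alpha+TH)$, its mean given $z$ is $\alpha$. Thus
\[
\E s=\alpha+\E[Yq_2-T\varphi(z)] .
\]
Given $a\geq H$, the last expectation equals
\[
1+\int_0^\infty\frac{1-\varphi'(t/T)}{1+t}\,dt=L+2-e^{-n}+o(1).
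\]
This event has probability $1-H/L+O(L^{-2})$, so it contributes $L+2-e^{-n}-H+o(1)$.

Given $a<H$, the part $z\geq1$ is nonnegative because $z\varphi'\geq\varphi$. The part $z<1$ is at least $c(a)L-H$, because $\E[Y;\,z<1]=\ln(1+T)\geq L$ and $\E[Yz;\,z<1]\leq1$. The density of $a$ on $[0,H]$ is $(1+o(1))/L$, so these types contribute at least $\int_0^Hc(a)\,da-o(1)\geq H-1/\theta-o(1)$. In total,
\[
\E s\geq\alpha+L+2-e^{-n}-1/\theta-o(1).
\]
Letting $n$ tend to infinity slowly enough proves the lemma.
\end{proof}

By Lemmas~\ref{lem:basic}(a) and \ref{lem:asym}, $\Phi_+\leq\alpha+L+o(1)$ and $\Phi\leq\alpha+L+1+o(1)$. Lemma~\ref{lem:bundle} gives $\Phi_{\rm item}\geq\alpha+L$, and Lemmas~\ref{lem:realize} and \ref{lem:lower} give $\Phi\geq\alpha+L+1-o(1)$. This proves Theorem~\ref{thm:sharp}.

\end{document}
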